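# Nearly Optimal Sketches for k-Median and k-Means Clustering under Deletions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polylogarithmic factors, the memory needed to maintain $(1\pm\varepsilon)$-approximations of all $k$-median costs, or all $k$-means costs, of grid points in $\mathbb{R}^d$ under insertions and deletions. Let $d$ be fixed, $k\ge2$ and $\varepsilon$ small, and allow the grid and the point set to be polynomially large in $k/\varepsilon$. For randomized one-pass algorithms the answer is $k/\varepsilon^{\alpha}$ bits, where
$$\alpha=\max\left\{\frac{2d}{d+3},\ \frac{2(d-1)}{d+1}\right\}.$$
For $d\le3$, this much memory is needed even without deletions. For every $d\ge4$, we show that 2-means needs polynomially more memory with deletions than without them.

## 1 Introduction

Let $P$ be a multiset of points in $\mathbb{R}^d$, and let $C$ be a set of at most $k$ centers. The cost of $C$ is
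$$\nu_C(P)=\sum_{p\in P}\mathbf d(p,C)^z,\qquad \mathbf d(p,C)=\min_{c\in C}\|p-c\|,$$
where $z=1$ for *$k$-median* and $z=2$ for *$k$-means*. A *coreset* is a small weighted set that has the same cost as $P$, up to a factor $1\pm\varepsilon$, for every $C$.

Har-Peled and Kushal [HK07] proved that the size of a coreset need not depend on $|P|$. They cut the input into batches and summarize each batch so that the errors of its points cancel. One of their motivations was to store a sketch of a database, and to cluster the database or parts of it from the sketch.

Their batches are fitted to the data. In a database, however, records are also removed, and what remains may look nothing like the set to which the batches were fitted. We ask how much cancellation is possible when the sketch must survive deletions.

**Coresets.** The bounds of [HK07] are $O(k^2/\varepsilon^d)$ for $k$-median and $O(k^3/\varepsilon^{d+1})$ for $k$-means. They followed the $O(k\varepsilon^{-d}\log n)$ bound of [HM04] for $n$ points. Sampling later gave size about $kd/\varepsilon^2$ for $k$-median [FL11]. In unrestricted dimension $\Omega(k/\varepsilon^2)$ points are necessary [CLSS22]. See [HHLX26] for tight bounds there, and [ZTHH24] for bounds in bits.

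In low dimension, subquadratic dependence on $1/\varepsilon$ is known for $k$-median on the line [HK07], for one center [HHHW23, AS24], and under assumptions on the distribution of the data [CMRT26].

**Streams.** Indyk [Ind04] introduced geometric streams with deletions, and Frahling and Sohler [FS05] maintained coresets in them in fixed dimension. Braverman *et al.* [BFL+17] use $k/\varepsilon^2$ space for $k$-median, up to factors polynomial in $d$ and in logarithms. Hu *et al.* [HSYZ18] obtain space nearly linear in $k$ for $k$-means. Without deletions, the logarithmic overhead can be removed [CWZ23, CWWZ25]. The separation between the two models proved by Cohen-Addad, Woodruff and Zhou [CWZ23] is about a factor of $\log n$.

**Sums of absolute values.** The exponent $2d/(d+3)$ is known from a related problem: approximating $\sum_p|\langle p,\theta\rangle-\tau|$ for a query $(\theta,\tau)$. It appears in Matoušek's work on zonotopes [Mat96]. For insertion-only streams, Andoni *et al.* [ABL+20] attained it for $d\le2$. Li, Lin and Woodruff [LLW23] attained it, and proved it optimal, for every fixed $d$.

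**Our Results.** Fix $d\ge1$ and $z\in\{1,2\}$. A *dynamic stream* inserts and deletes points of $\{0,\dots,\Delta-1\}^d$. Only present points are deleted, and at most $n$ points are present at any time.

A *$(k,\varepsilon)$-sketch* is a randomized one-pass algorithm with the following guarantee. For every fixed stream, with probability at least $2/3$, its final memory yields a $(1\pm\varepsilon)$-approximation of $\nu_C(P)$ for all $C$ simultaneously, where $P$ is the final multiset. An algorithm that maintains a coreset is one example. We count the bits kept between updates, and make no claims about running time. Constants may depend on $d$, and $\widetilde O$ hides factors polynomial in $\log(n\Delta k/\varepsilon)$.

With $\alpha$ as in the abstract, we prove the following.

1. There is a $(k,\varepsilon)$-sketch for dynamic streams with $\widetilde O(k/\varepsilon^\alpha)$ bits (Theorem 2.11). It is a linear function of the input, so sketches built with the same random seed can be added and subtracted.
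2. Let $k\ge2$, let $\varepsilon$ be below a small constant, and let $n\ge ck/\varepsilon^2$ and $\Delta\ge ck/\varepsilon$ for a large constant $c$. Then every $(k,\varepsilon)$-sketch for dynamic streams, linear or not, needs $\Omega(k/\varepsilon^\alpha)$ bits. Without deletions, it needs $\Omega(k/\varepsilon^{2d/(d+3)})$ bits (Theorem 3.4). For $k=2$ and $n,\Delta$ large polynomials in $1/\varepsilon$, both bounds hold even for estimating the optimal cost (Corollary 3.5).
3. Without deletions, 2-means has a sketch with $\widetilde O(1/\varepsilon^{2d/(d+3)})$ bits (Theorem A.1, a short reduction to [LLW23]). Hence, for every $d\ge4$, deletions increase the space complexity of 2-means by a power of $1/\varepsilon$.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| exponent with deletions, all $k\ge2$ | 1/2 | 4/5 | 1 | 6/5 | 4/3 |
| exponent without deletions, 2-means | 1/2 | 4/5 | 1 | 8/7 | 5/4 |

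Note that $\alpha<2$ always. For $d\ge2$ we know of no published summary for worst-case inputs, even a static one, whose size is nearly linear in $k$ and subquadratic in $1/\varepsilon$. The exponents below 1 are consistent with the $\Omega(k/\varepsilon)$ coreset lower bound of [HHHW23], whose instance has spread exponential in $1/\varepsilon$.

To see where $\alpha$ comes from, consider unit mass in the unit cube and a budget of $b$ counters. Split each point among the corners of its cell in a grid of side $h$, preserving its mean. This operation is linear. As in [HK07], its errors cancel wherever the cost function is affine.

The correction from one grid to the next finer one is a vector of Euclidean norm only $O(h^{(3-d)/2})$. We estimate its inner product with the data to within $h^{(3-d)/2}/b$. What is left below the finest grid is estimated by sampling, to within $h/\sqrt b$. For $d\ge3$ these errors balance at $b=h^{-(d-1)}$. For $d\le3$ the bottleneck is the first grid that is too large to store, where $b=h^{-d}$.

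For the lower bound, we insert random data and then delete everything except a thin random slab and a sparse random background. The slab carries a signal that is visible to two centers. The background stops the algorithm from recovering this signal by subtracting the deleted points from a few stored sums.

Several ingredients are borrowed. The tree of heavy cells follows [FS05], and we find it with the counters of [CM05]. Estimating an inner product with random signs [AMS99] after removing the large coordinates goes back to [GGR04]. Telescoping over grids is the idea of multilevel Monte Carlo [Hei01]. Deleting a known part of the input is standard in lower bounds (see [DK20]), and Lemma 3.1 is a form of the area theorem of coding theory [AKB04].

Section 2 constructs the sketch, and Section 3 proves the lower bound. Section 4 lists open problems. Appendix A treats 2-means without deletions.

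## 2 Sketch for k-median and k-means

### 2.1 Preliminaries

Let $\nu_{\rm opt}$ be the minimum of $\nu_C(P)$ over sets of at most $k$ centers. We assume that $\varepsilon\le1/2$ and that $\Delta$ is a power of two. Let $L$ be the least even integer above $c_0\log_2(n\Delta k/\varepsilon)$, for a large constant $c_0$. *With high probability* means with probability $1-2^{-\Omega(L)}$.

We use two known linear sketches. They apply to integer vectors $v$ whose dimension and entries are at most $2^{O(L)}$. Their sizes include their random seeds.

**Fact 2.1** ([JW18]) *There is a linear sketch of $L^{O(1)}$ bits that, for $v\ne0$, returns an index whose distribution is within total variation distance $2^{-L}$ of $(|v_i|/\|v\|_1)_i$.*

**Fact 2.2** ([CCF04]) *Let $\mathrm{tail}_m(v)$ be the $\ell_1$ norm of $v$ outside its $m$ largest coordinates. There is a linear sketch of $mL^{O(1)}$ bits that, with probability $1-2^{-L}$, returns a vector $v'$ with $\|v-v'\|=O(\mathrm{tail}_m(v)/\sqrt m)$.*

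In Fact 2.2, CountSketch estimates every coordinate to within $\mathrm{tail}_m(v)/m$, and $v'$ consists of the $2m$ largest estimates.

**Bounded estimates.** A random variable $Y$ is a *$t$-bounded estimate* of a number $y$ if $|Y|\le t$ and $|\mathbb EY-y|\le2^{1-L}t$.

**Lemma 2.3**

*(i) Let $Y_i$ be at most $2^L$ independent variables, where $Y_i$ is a $t_i$-bounded estimate of $y_i$. For $q\ge1$, with probability at least $1-2e^{-q}$,*
$$\Big|\sum_i Y_i-\sum_i y_i\Big|=O\Big(\sqrt{q\textstyle\sum_i t_i^2}\Big).$$

*(ii) Let $\sigma$ be a vector of $L$-wise independent uniform signs. Let $\beta,r$ be vectors with $\|r\|\le\rho$, and put $t=4L\|\beta\|\rho$. Then $\langle\sigma,\beta\rangle\langle\sigma,r\rangle$, truncated to $[-t,t]$, is a $t$-bounded estimate of $\langle\beta,r\rangle$.*

*Proof:* (i) Apply Hoeffding's inequality. By Cauchy–Schwarz, the total bias is at most $2^{1-L}2^{L/2}(\sum t_i^2)^{1/2}$.

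(ii) We may assume $t>0$. The untruncated product $U$ has mean $\langle\beta,r\rangle$. Khintchine's inequality $\mathbb E\langle\sigma,\beta\rangle^L\le(\sqrt L\|\beta\|)^L$ needs only $L$-wise independence. With Cauchy–Schwarz it gives $\mathbb E|U|^{L/2}\le(t/4)^{L/2}$. Truncation therefore changes the mean by at most $\mathbb E|U|^{L/2}/t^{L/2-1}\le2^{-L}t$. ■

**Lemma 2.4** *There is a family $\mathcal C$ of at most $2^{kL}$ center sets, independent of $P$, with the following property. If $\nu_{\rm opt}\ge1$, then $|P|$ and $(1\pm\varepsilon)$-approximations of $\nu_C(P)$ for $C\in\mathcal C$ yield $(1\pm O(\varepsilon))$-approximations for all $C$.*

*Proof:* If $\mathbf d(0,C)\ge\sqrt d\Delta/\varepsilon$, answer $|P|\,\mathbf d(0,C)^z$. Otherwise discard the centers of norm above $3\sqrt d\Delta/\varepsilon$, since they serve no grid point. Round the others to a grid of side $\varepsilon/(n\sqrt d)$. By Minkowski's inequality, $\nu_C(P)^{1/z}$ changes by at most $\varepsilon\le\varepsilon\nu_C(P)^{1/z}$. Let $\mathcal C$ consist of all possible rounded sets. ■

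**Cells.** A *cell* is a half-open dyadic subcube $Q$ of $[0,\Delta)^d$ of side $\ell_Q\ge1$. Cells of equal side form a *level*. We write $o_Q$ for the lowest corner of $Q$, and $w(Q)$ for the number of points of $P$ in $Q$. The only grid point in a *unit* cell is $o_Q$. We drop the subscript of $\ell_Q$ when the cell is clear.

### 2.2 One cell

Fix a cell $Q$. For $s\ge0$, let
$$\mathcal G_s(Q)=o_Q+\ell2^{-s}\{0,\dots,2^s\}^d.$$
Let $I_sf$ be the piecewise multilinear interpolant of a function $f$ on this grid. Thus $I_sf(p)=\sum_{y\in\mathcal G_s(Q)}\omega_{s,y}(p)f(y)$, where the weights $\omega_{s,y}(p)$ are nonnegative and sum to one. Let $I_{-1}f$ be the constant $f(o_Q)$.

Fix $C$, and let $f(x)=\mathbf d(x,C)^z$. Define the *correction vector* $\beta_{Q,s}$ by
$$\beta_{Q,s}(y)=f(y)-I_{s-1}f(y),\qquad y\in\mathcal G_s(Q).$$
The grids are nested, so $I_sI_{s-1}=I_{s-1}$. Hence, for $p\in Q$ and any $S\ge0$,
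$$f(p)=f(o_Q)+\sum_{s=0}^S\sum_y\beta_{Q,s}(y)\,\omega_{s,y}(p)+(f-I_Sf)(p).\tag{1}$$

We show that the correction vectors are short, however complicated the Voronoi diagram of $C$ is.

**Lemma 2.5** *Let $g$ be convex and $\Lambda$-Lipschitz on the closure of $Q$. For $s\ge1$,*
$$\sum_{y\in\mathcal G_s(Q)}|g(y)-I_{s-1}g(y)|=O\big(\Lambda\ell\,2^{s(d-2)}\big).$$

*Proof:* Let $h=\ell2^{-s}$, and consider the second differences $g(y+he_i)-2g(y)+g(y-he_i)$ within $\mathcal G_s(Q)$. They are nonnegative. Along one grid line their sum telescopes to at most $2\Lambda h$. Their total is therefore $O(\Lambda h2^{s(d-1)})$.

For $y\in\mathcal G_s(Q)$, let $J$ be the set of coordinates in which $(y-o_Q)/h$ is odd. Then $I_{s-1}g(y)$ is the average of $g$ over the points $y+h\sum_{i\in J}\pm e_i$. Perform this averaging one coordinate at a time. This writes $I_{s-1}g(y)-g(y)$ as a combination, with coefficients in $[0,1]$, of second differences centered within $\ell_\infty$ distance $h$ of $y$. Each second difference is used by at most $3^d$ points $y$. ■

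Let $k_Q$ be the number of centers within distance $\ell$ of $Q$, and put
$$\lambda_Q=1+\mathbf d(o_Q,C)/\ell,\qquad\gamma_Q=\lambda_Q^z+k_Q.$$

**Lemma 2.6** *For every $s\ge0$,*
$$\|\beta_{Q,s}\|^2=O\big(\gamma_Q\,\ell^{2z}\,2^{s(d-3)}\big)\qquad\text{and}\qquad\sup_Q|f-I_sf|^2=O\big(\gamma_Q\,\ell^{2z}\,4^{-s}\big).$$

*Proof:* On $Q$, the function $f$ is $\Lambda_1$-Lipschitz with $\Lambda_1=O((\lambda_Q\ell)^{z-1})$. So $|f-I_sf|$ and all entries of $\beta_{Q,s}$ are $O(\Lambda_1\ell2^{-s})$. Since $2z-2\le z$, this proves the second bound, and the first for $s=0$.

For $s\ge1$, we find a convex function $u$ such that $u(x)-\|x-c\|^z$ is convex on the closure of $Q$ for every $c\in C$.

* If $z=2$, take $u(x)=\|x-o_Q\|^2$.
* If $z=1$, take $u(x)=\|x-o_Q\|^2/(2\ell)+\sum_c\|x-c\|$, summing over the $k_Q$ nearby centers. A nearby center cancels its own term. For any other center, the Hessian of $\|x-c\|$ on $Q$ has norm at most $1/\ell$.

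Then $u-f$ is a maximum of convex functions, and so is convex. Both $u$ and $u-f$ are $\Lambda_2$-Lipschitz, where $\Lambda_2=O(\lambda_Q\ell)$ if $z=2$, and $\Lambda_2=O(1+k_Q)$ if $z=1$. Applying Lemma 2.5 to both gives $\|\beta_{Q,s}\|_1=O(\Lambda_2\ell2^{s(d-2)})$. Therefore
$$\|\beta_{Q,s}\|^2\le\|\beta_{Q,s}\|_\infty\|\beta_{Q,s}\|_1=O\big(\Lambda_1\Lambda_2\ell^22^{s(d-3)}\big).$$
In both cases $\Lambda_1\Lambda_2\ell^2=O(\gamma_Q\ell^{2z})$. ■

### 2.3 Extending to the whole point set

We do not know in advance to which cells (1) should be applied. We therefore hash the cells of every level into $O(k)$ buckets, and sketch each bucket.

#### 2.3.1 Construction

**Parameters.** Let $K=(3^d+1)k$, and let $B$ be the least power of two above $2^{d+4}K$. Put $\eta=\varepsilon/L^4$. Let $b=2^{ds_0}$ be the least power of $2^d$ above $\eta^{-\alpha}$, and let $S=\lceil\log_2\eta^{\alpha/2-1}\rceil$. Then
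$$\frac{2^{-S}}{\sqrt b}\le\eta,\qquad\text{and}\qquad\frac{2^{s(d-3)/2}\min\{1,2^{s-s_0}\}}{b}=O(\eta)\quad\text{for }0\le s\le S.\tag{2}$$
The first inequality is immediate. For the second, if $d\le3$ then $\alpha=2d/(d+3)$. The expression is largest at $s=s_0$, where it equals $b^{-(d+3)/(2d)}\le\eta$. If $d\ge3$ then $\alpha=2(d-1)/(d+1)$ and $2^S=O(\eta^{-2/(d+1)})$. The expression is then at most $2^{S(d-3)/2}/b=O(\eta)$.

**What is stored.** For each level we choose $L$ independent hash functions from its cells to $B$ buckets. Each function is $L$-wise independent. We identify a bucket $A$ with the multiset of points in its cells.

For $0\le s\le S$, define a vector $v_s(A)$ indexed by pairs $(Q,y)$, where $Q$ is a cell of the level of $A$ and $y\in\mathcal G_s(Q)$:
$$v_s(A)_{Q,y}=\sum_{p\in A\cap Q}\omega_{s,y}(p).$$
Its entries are integer multiples of $\Delta^{-d}$, and each point of $A$ contributes one to its $\ell_1$ norm. Using independent randomness throughout, every bucket stores:

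* its size $|A|$;
* $b$ samplers (Fact 2.1), which return points $p_{A,1},\dots,p_{A,b}$;
* for each $s$, a sketch of $v_s(A)$ from Fact 2.2 with $m=c_1Lb$, which returns $v'_s(A)$;
* for each $s$, the $b$ inner products of $v_s(A)$ with independent sign vectors $\sigma_{A,s,i}$, each of which is $L$-wise independent.

Here $c_1$ is a large constant. All of this is linear in the input. There are $O(kL^2)$ buckets, so the total size, with all seeds, is $kbL^{O(1)}$ bits.

**Finding the batches.** At the end of the stream, let $W(Q)$ be the smallest size among the $L$ buckets of the cell $Q$. Assign $Q$ to a bucket attaining this minimum.

Given a threshold $T$, call $Q$ *marked* if $W(Q)\ell_Q^z>T$ and all its proper ancestors are marked. Use the smallest $T\in\{0,1,2,4,\dots\}$ for which every level has at most $K$ marked cells. The *batches* are the marked unit cells and the unmarked children of marked cells.

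**Answering a query.** If $T=0$, we shall see that $P$ is known exactly. Otherwise, for a bucket $A$ whose cells have side $\ell$, put
$$\rho_{A,s}=c_2\,\frac{LT}{\ell^z\sqrt b}\,\min\{1,2^{s-s_0}\},$$
where $c_2$ is a large constant. For a vector $\beta$, define
$$\mathrm{Est}_{A,s}(\beta)=\langle\beta,v'_s(A)\rangle+\frac1b\sum_{i=1}^b\Big[\langle\sigma_{A,s,i},\beta\rangle\,\langle\sigma_{A,s,i},\,v_s(A)-v'_s(A)\rangle\Big].$$
The brackets denote truncation to absolute value $4L\|\beta\|\rho_{A,s}$. This quantity can be computed from the sketch.

For a batch $Q$ assigned to $A$, let $\widehat w(Q)=\mathrm{Est}_{A,0}(\mathbf 1_Q)$. Here $\mathbf 1_Q$ is the indicator of the $2^d$ coordinates $(Q,y)$, so that $\langle\mathbf 1_Q,v_0(A)\rangle=w(Q)$.

Call a bucket *active* if some non-unit batch is assigned to it. Given $C\in\mathcal C$ and an active bucket $A$, let $\beta_{A,s}$ agree with $\beta_{Q,s}$ on each non-unit batch $Q$ assigned to $A$, and vanish elsewhere. Let $g_A$ equal $f-I_Sf$ on these batches, and zero elsewhere. The answer is
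$$\widehat\nu_C=\sum_{\text{batches }Q}f(o_Q)\,\widehat w(Q)+\sum_{\text{active }A}\left(\sum_{s=0}^S\mathrm{Est}_{A,s}(\beta_{A,s})+\frac{|A|}b\sum_{i=1}^bg_A(p_{A,i})\right).\tag{3}$$
A failed sampler contributes zero. Queries outside $\mathcal C$ are handled by Lemma 2.4.

#### 2.3.2 Correctness

Let $T^*\ge0$ be the least number such that every level has at most $K$ cells with $w(Q)\ell_Q^z>T^*$. Call these cells *heavy*. The number $T^*$ is an integer determined by $P$, and the parent of a heavy cell is heavy.

**Lemma 2.7** *We have $kT^*\le\nu_{\rm opt}$. Moreover, at most $2^{d+1}KT^*/\ell^z$ points lie outside the heavy cells of side $\ell$.*

*Proof:* If $T^*>0$, some level has $K+1$ cells with $w(Q)\ell^z\ge T^*$. At most $3^dk$ of them are at distance less than $\ell$ from an optimal center. Each of the others contributes at least $T^*$ to $\nu_{\rm opt}$.

A point outside the heavy cells of side $\ell$ lies in a maximal non-heavy cell, of some side $\ell'\ge\ell$. Such a cell is the root or a child of a heavy cell, so there are at most $2^dK$ of them per level. Each holds at most $T^*/\ell'^z$ points. Now sum over $\ell'$. ■

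**Lemma 2.8** *With high probability, the hash functions satisfy the following.*

*(i) For every cell, $w(Q)\le W(Q)\le w(Q)+T^*/(2\ell_Q^z)$.*

*(ii) Let $A$ be any bucket whose cells have side $\ell$, and let $i\ge0$ be an integer. Then all but $O(LT^*/(2^i\ell)^z)$ points of $A$ lie in $O(L2^{id})$ cells of side $\ell$.*

*Proof:* (i) Consider one hash function. The cell $Q$ collides with another heavy cell with probability at most $K/B\le1/4$. By Lemma 2.7, the other non-heavy cells contribute at most $T^*/(8\ell^z)$ points to its bucket in expectation. By Markov's inequality, this bucket satisfies the upper bound with probability at least $1/2$. Thus all $L$ functions fail with probability at most $2^{-L}$, and there are at most $2\Delta^d$ cells.

(ii) If $2^i\ell>\Delta$, the level has fewer than $2^{id}$ cells. Otherwise put $\mu=T^*/(2^i\ell)^z$.

At most $K2^{id}$ cells of side $\ell$ lie in heavy cells of side $2^i\ell$. In expectation, at most $2^{id}$ of them fall into $A$. Every other cell of side $\ell$ holds at most $\mu$ points. By Lemma 2.7, these cells contribute at most $\mu$ points to $A$ in expectation.

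A sum $Z$ of $L$-wise independent variables in $[0,1]$ satisfies $\mathbb EZ^L\le(\mathbb EZ+L)^L$. Indeed, in expanding the power, each successive index is either new or repeats one of fewer than $L$ earlier indices. So $Z\le2(\mathbb EZ+L)$ with probability at least $1-2^{-L}$.

Apply this to the number of cells of the first kind. If $\mu>0$, apply it also to the number of remaining points divided by $\mu$. A union bound over $A$ and $i$ completes the proof. ■

From now on we assume the conclusions of Lemma 2.8.

**Lemma 2.9** *We have $T^*\le T\le3T^*$. If $T=0$, the sketch determines $P$. If $T>0$, then $\nu_{\rm opt}\ge1$, the batches partition $[0,\Delta)^d$, and for every $C$,*
$$T\sum_{\text{batches }Q}\gamma_Q=O\big(L\,\nu_C(P)\big).$$

*Proof:* For a threshold $T<T^*$, all cells with $w(Q)\ell^z>T$ are marked, and some level has more than $K$ of them. For a threshold $T\ge3T^*/2$, every marked cell is heavy, by Lemma 2.8 (i). Hence the chosen threshold lies in $[T^*,3T^*]$.

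If $T=0$, then $W=w$, and the unit cells give $P$. If $T>0$, then $\nu_{\rm opt}\ge T^*\ge1$. The root is then marked, since $|P|\Delta^z\ge(K+1)T^*>T$. So the batches form a partition.

By Lemma 2.8 (i), every marked cell has $w(Q)\ell_Q^z>T/2$. For a batch $Q$ of side $\ell$, let $Q'$ be $Q$ if it is marked, and its parent otherwise. Then $Q'$ holds $\Omega(T/\ell^z)$ points. Each such point $p$ satisfies $\lambda_Q^z=O(1+\mathbf d(p,C)^z/\ell^z)$. Averaging over them gives
$$T\lambda_Q^z=O\big(T+\nu_C(P\cap Q')\big).$$
A marked cell serves as $Q'$ for at most $2^d$ batches. In each level, the marked cells are disjoint and number at most $K$. Thus $T\sum_Q\lambda_Q^z=O(L(kT+\nu_C(P)))$.

Also $\sum_Qk_Q=O(kL)$, since a center is counted by $O(1)$ cells per level. Finally, $kT\le3\nu_C(P)$ by Lemma 2.7. ■

**Lemma 2.10** *With high probability, $\|v_s(A)-v'_s(A)\|\le\rho_{A,s}$ whenever $s\le s_0$ or $A$ is active.*

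*Proof:* For $s\le s_0$, apply Lemma 2.8 (ii) with $i=s_0-s$. The $O(L2^{id})$ cells account for $O(L2^{id}2^{sd})=O(Lb)$ coordinates, which is at most $m$. Hence $\mathrm{tail}_m(v_s(A))=O(LT2^{s-s_0}/\ell^z)$.

If $A$ is active, it is assigned an unmarked cell whose parent is marked. So $\|v_s(A)\|_1=|A|\le T/\ell^z$ for every $s$, which covers $s>s_0$. In both cases Fact 2.2 gives the claim. ■

**Theorem 2.11** *Fix $d\ge1$ and $z\in\{1,2\}$. For all $k\ge1$ and $0<\varepsilon\le1/2$, there is a linear $(k,\varepsilon)$-sketch for dynamic streams that uses $\widetilde O(k/\varepsilon^\alpha)$ bits, including its random bits.*

*Proof:* Condition on hash functions and recovered vectors that satisfy Lemmas 2.8 and 2.10. The samplers and sign vectors remain independent. By Lemma 2.9 we may assume $T>0$. Summing (1) over the points of the non-unit batches, and adding the unit batches, gives
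$$\nu_C(P)=\sum_{\text{batches }Q}f(o_Q)\,w(Q)+\sum_{\text{active }A}\left(\sum_{s=0}^S\langle\beta_{A,s},v_s(A)\rangle+\sum_{p\in A}g_A(p)\right).\tag{4}$$
We compare (3) with (4).

*The first sum.* Apply Lemma 2.3 with $q=L$ to each of the $O(kL)$ batches. With high probability, all of them satisfy
$$|\widehat w(Q)-w(Q)|=O\big(L^{3/2}\rho_{A,0}/\sqrt b\big)=O\big(L^{5/2}\eta T/\ell_Q^z\big),$$
by (2) with $s=0$. This event does not depend on $C$. Since $f(o_Q)\le\gamma_Q\ell_Q^z$, Lemma 2.9 bounds the error in the first sum by $O(L^{7/2}\eta\,\nu_C(P))$.

*The second sum.* Fix $C\in\mathcal C$, and subtract the terms $\langle\beta_{A,s},v'_s(A)\rangle$ from both (3) and (4). What remains of the second sum of (3) is a sum of independent bounded estimates. Their targets add up to what remains of the second sum of (4). We bound $\sum t_i^2$.

Let $\gamma_A$ be the sum of $\gamma_Q$ over the non-unit batches assigned to $A$. The vectors $\beta_{Q,s}$ of these batches have disjoint supports. By Lemma 2.6 and (2), the $b$ truncated products for one pair $(A,s)$ contribute
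$$\frac{16L^2\|\beta_{A,s}\|^2\rho_{A,s}^2}{b}=O\left(L^4T^2\gamma_A\,\frac{2^{s(d-3)}\min\{1,4^{s-s_0}\}}{b^2}\right)=O\big(L^4\eta^2T^2\gamma_A\big).$$
Since $|A|\le T/\ell^z$, the $b$ samples from $A$ contribute
$$\frac{|A|^2\sup|g_A|^2}{b}=O\big(T^2\gamma_A4^{-S}/b\big)=O\big(\eta^2T^2\gamma_A\big).$$
Summing over $A$ and the $O(L)$ values of $s$, Lemma 2.9 gives $\sum t_i^2=O(L^6\eta^2T\,\nu_C(P))$.

Apply Lemma 2.3 (i) with $q=2kL$, and take a union bound over $\mathcal C$. With high probability, for every $C\in\mathcal C$, the error in the second sum is
$$O\Big(L^{7/2}\eta\sqrt{kT\,\nu_C(P)}\Big)=O\big(L^{7/2}\eta\,\nu_C(P)\big).$$

Both errors are $O(\varepsilon\nu_C(P))$. Lemma 2.4 extends this to all $C$, and we rescale $\varepsilon$ by a constant. ■

A set of centers that nearly minimizes the estimate is a $(1+O(\varepsilon))$-approximate clustering of $P$. So the sketch also suffices for clustering the data.

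## 3 Lower bound

### 3.1 Preliminaries

Let $X=(X_x)$ be finitely many independent uniform signs. One bit of memory, their product, determines any sign once all the others are known. The next lemma shows that hiding a random fraction of the other signs limits this effect.

**Lemma 3.1** *Let $\Omega$ be independent of $X$, and let $\Pi$ be an $M$-bit function of $(X,\Omega)$. Let $\Gamma$ contain each index independently with probability $\delta\in(0,1]$, independently of $(X,\Omega)$. Put*
$$\xi_x=\mathbb E\big[X_x\mid\Pi,\ \Omega,\ \Gamma,\ (X_{x'})_{x'\notin\Gamma\cup\{x\}}\big].$$
*Then $\mathbb E\|\xi\|^2\le2M/\delta$.*

*Proof:* For a set $D$ of indices not containing $x$, consider the mutual information
$$\iota_x(D)=I(X_x;\Pi\mid\Omega,X_D)=1-H(X_x\mid\Pi,\Omega,X_D).$$
It is nonnegative and nondecreasing in $D$.

Give the indices independent uniform labels in $[0,1]$, and let $D_x$ be the set of indices with a smaller label than $x$. By the chain rule, $\sum_x\iota_x(D_x)=I(X;\Pi\mid\Omega)\le M$.

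Let $D'_x$ be the set of indices other than $x$ with label below $1-\delta$. With probability $\delta$, independently of $D'_x$, the label of $x$ is at least $1-\delta$, and then $D_x\supseteq D'_x$. Hence $\delta\sum_x\mathbb E\,\iota_x(D'_x)\le M$.

The set $D'_x$ has the same distribution as the complement of $\Gamma\cup\{x\}$. A sign with mean $\xi$ has entropy at most $1-\xi^2/2$. So $\mathbb E\xi_x^2\le2\,\mathbb E\,\iota_x(D'_x)$, and the lemma follows. ■

### 3.2 Two centers

#### 3.2.1 Construction

Let $R=2^{d+2}$, and define signs $\chi_0,\dots,\chi_{R-1}$ by
$$\sum_j\chi_jt^j=\prod_{i=0}^{d+1}\big(1-t^{2^i}\big).$$
These are the classical Prouhet–Thue–Morse signs. The polynomial has a zero of order $d+2$ at $t=1$, so
$$\sum_j\chi_j\,j^m=0\qquad\text{for }0\le m\le d+1.\tag{5}$$

**Sites and blocks.** Let $G\ge1$ be an integer, and put $N=G^{d-1}$. The *sites* are the points of $R\cdot\{0,\dots,G-1\}^d$. A site $x$ encodes a sign $X_x$ by its *block*, the set $\{x+je_1:\chi_j=X_x\}$. The two possible blocks have the same low moments, as do a batch and its replacement in the $k$-means coreset of [HK07].

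For a function $F$, write $\partial F(x)=\sum_j\chi_jF(x+je_1)$. The sum of $F$ over the block of $x$ is
$$\tfrac12\sum_jF(x+je_1)+\tfrac12X_x\,\partial F(x).\tag{6}$$

**Hyperplanes.** Choose $u=(\theta,\tau)$ at random as follows. Let $\theta=(1,\theta_2,\dots,\theta_d)$, where the $\theta_i$ are independent and have a fixed infinitely differentiable density supported on $[-1,1]$. Let $\tau$ be independent and uniform in $[-2dRG,2dRG]$.

The hyperplane of $u$ is $\{y:\langle y,\theta\rangle=\tau\}$. The *slab* $\Sigma_u$ is the set of sites $x$ whose segment $[x,x+(R-1)e_1]$ meets it. A line parallel to $e_1$ contains at most one such site, so $|\Sigma_u|\le N$.

Define a vector $a_u$, indexed by the sites, by
$$a_u(x)=\kappa(\langle x,\theta\rangle-\tau),\qquad\kappa(t)=\sum_j\chi_j|t+j|.$$
By (5), $\kappa$ vanishes outside $[-(R-1),0]$. Thus $a_u$ is supported on $\Sigma_u$, and its entries are $O(1)$.

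**Centers.** Let $\Lambda\ge10dR$ be an integer constant, to be fixed later, and put $H=\Lambda G$. Until $\Lambda$ is fixed, implicit constants do not depend on it. Let $y_u=\tau\theta/\|\theta\|^2$, and let $C_u$ consist of the two centers $y_u\pm H\theta/\|\theta\|$. Their bisector is the hyperplane of $u$.

Every point of the cube $[0,RG]^d$ is within $3dRG\le0.3H$ of $y_u$. Its distance to either center therefore lies in $[0.7H,1.3H]$.

#### 3.2.2 Correctness

The vector $a_u$ is typically long, but it has little correlation with any fixed vector.

**Lemma 3.2** *We have $\mathbb E\|a_u\|=\Omega(\sqrt N)$. For every fixed vector $\xi$, we have $\mathbb E\langle a_u,\xi\rangle^2=O(\|\xi\|^2/G)$.*

*Proof:* Let $\Phi(s)=\int\kappa(t)\kappa(t+s)\,dt$. The range of $\tau$ includes all values for which $a_u\ne0$. Integrating over $\tau$ therefore gives
$$\mathbb E\big[a_u(x)a_u(x')\big]=\frac{\mathbb E\,\Phi(\langle x'-x,\theta\rangle)}{4dRG}.\tag{7}$$
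The function $\kappa$ is not zero, since its slope jumps by $2\chi_j$ at $-j$. So $\Phi(0)>0$ and $\mathbb E\|a_u\|^2=\Omega(N)$. As $\|a_u\|=O(\sqrt N)$ always, the first claim follows.

For the second claim, it suffices to show that every row of the symmetric matrix (7) has absolute sum $O(1/G)$.

Integrating by parts twice and using (5),
$$\int t^m\kappa(t)\,dt=\frac{2\sum_j\chi_j(-j)^{m+2}}{(m+1)(m+2)}=0\qquad\text{for }0\le m\le d-1.$$
Hence $\Phi$ is also orthogonal to all polynomials of degree below $d$. It vanishes outside $[-(R-1),R-1]$.

Let $h=x'-x\ne0$, and let $r=\max_{i\ge2}|h_i|$, with $r=0$ if $d=1$. If $r=0$, then $|h_1|\ge R$ and the entry is zero.

Otherwise, the density $\psi$ of $\sum_{i\ge2}h_i\theta_i$ is the convolution of a probability measure with the fixed smooth density dilated by $\pm r$. So its $d$-th derivative is $O(r^{-d-1})$. Taylor's theorem gives
$$\mathbb E\,\Phi(\langle h,\theta\rangle)=\int\Phi(s)\,\psi(s-h_1)\,ds=O(r^{-d-1}).$$
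This quantity vanishes unless $|h_1|\le dr+R$. For each $r$, that leaves $O(r^{d-1})$ vectors $h$. The absolute row sum is thus $O\big((1+\sum_{r\ge1}r^{-2})/G\big)=O(1/G)$. ■

Next we show that the cost of $C_u$ reveals $\langle a_u,X\rangle$, for both objectives.

**Lemma 3.3** *Let $F_u(y)=\mathbf d(y,C_u)^z/(zH^{z-1})$. For every $u$,*
$$\partial F_u(x)=-a_u(x)/\|\theta\|+\zeta_u(x),\qquad\text{where }\ \sum_x\zeta_u(x)^2=O(N/\Lambda^2).$$

*Proof:* Let $t(y)=(\langle y,\theta\rangle-\tau)/\|\theta\|$, and let $\varphi=F_u+|t|$. Then $\zeta_u=\partial\varphi$.

If $z=2$, then $\varphi(y)=(H^2+\|y-y_u\|^2)/(2H)$.

If $z=1$, then on the side $t>0$ we have $\varphi(y)=\|y-c\|+t(y)$, where $c=y_u+H\theta/\|\theta\|$. On the cube, the unit vector from $c$ to $y$ is $-\theta/\|\theta\|+O(1/\Lambda)$. The other side is symmetric.

In both cases $\varphi$ is $O(1/\Lambda)$-Lipschitz on the cube, and its second derivatives are $O(1/H)$ off the hyperplane. By (5), $\partial$ annihilates affine functions. So $\zeta_u(x)=O(1/\Lambda)$ for $x\in\Sigma_u$, and $\zeta_u(x)=O(1/(\Lambda G))$ for all other sites. The sum of squares is $O((N+G^{d-2})/\Lambda^2)$. ■

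### 3.3 Extending to k centers

**Theorem 3.4** *Fix $d\ge1$ and $z\in\{1,2\}$. There are constants $c,\varepsilon_0>0$ such that the following holds for $k\ge2$, $\varepsilon\le\varepsilon_0$, $n\ge ck/\varepsilon^2$ and $\Delta\ge ck/\varepsilon$.*

*(i) Every $(k,\varepsilon)$-sketch for insertion-only streams uses $\Omega(k/\varepsilon^{2d/(d+3)})$ bits.*

*(ii) Every $(k,\varepsilon)$-sketch for dynamic streams uses $\Omega(k/\varepsilon^{2(d-1)/(d+1)})$ bits, and hence $\Omega(k/\varepsilon^\alpha)$ bits.*

*Both bounds hold even if all points are distinct and the algorithm is not charged for its random bits.*

*Proof:* Suppose the algorithm uses $M$ bits, and let $\Omega$ denote its random bits. Let $\delta\in[1/G,1]$. We choose $G$ and $\delta$ at the end.

*The stream.* Take $k'=\lfloor k/2\rfloor$ copies of the construction, translated by successive multiples of $4He_1$. The stream has two phases.

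1. Choose independent uniform signs for all sites, and insert all blocks. Let $\Pi$ be the memory at this moment.
2. Independently, choose a random hyperplane $u_g=(\theta^g,\tau^g)$ for each copy $g$. Also choose a *background* $\Gamma$ containing each site independently with probability $\delta$. Delete the block of every site that is neither in $\Gamma$ nor in the slab of its copy.

Since $\delta G^d\ge N$, the surviving set $P$ has $\mathbb E|P|=O(k'\delta G^d)$. Let $X^g$ be the signs of copy $g$, and put
$$Y_g=\langle a_{u_g},X^g\rangle/\|\theta^g\|.$$
The variable $Y_g$ is symmetric. By Khintchine's inequality and Lemma 3.2, $\mathbb E|Y_g|=\Omega(\sqrt N)$.

*The sketch finds copies with large $Y_g$.* Let $u_0=(e_1,-1)$, whose slab is empty. For $J\subseteq\{1,\dots,k'\}$, let $C_J$ use the centers $C_{u_g}$ in each copy $g\in J$, and $C_{u_0}$ in every other copy. Every point is served by a center of its own copy. By (6) and Lemma 3.3,
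$$\frac{2\nu_{C_J}(P)}{zH^{z-1}}=V_J-\sum_{g\in J}Y_g+E_J.$$
Here $V_J$ depends only on $J$, $\Gamma$ and the hyperplanes. The error satisfies
$$|E_J|\le E:=\sum_g\Big(\Big|\sum_xX_x\zeta_{u_g}(x)\Big|+\Big|\sum_xX_x\zeta_{u_0}(x)\Big|\Big),$$
where $x$ ranges over the surviving sites of copy $g$. The signs are independent of $\Gamma$ and the hyperplanes, so $\mathbb EE=O(k'\sqrt N/\Lambda)$.

Using $V_J$ and the algorithm's answer for $C_J$, form an estimate of $\sum_{g\in J}Y_g$ for every $J$. If the algorithm succeeds, all these estimates have error at most
$$\mathcal E=E+O(\varepsilon H|P|),$$
a quantity that does not depend on $\Omega$. We shall choose $G$ so that
$$\varepsilon\,\delta\,G^{(d+3)/2}\le\Lambda^{-2}.\tag{8}$$
Then $\mathbb E\mathcal E=O(k'\sqrt N/\Lambda)$.

Let $J^*$ be the set with the largest estimate. Write $Y_g^+$ and $Y_g^-$ for the positive and negative parts of $Y_g$. The sum $\sum_{g\in J^*}Y_g$ is always at least $-\sum_gY_g^-$. On success it is at least $\sum_gY_g^+-2\mathcal E$. The algorithm succeeds with probability at least $2/3$ on each fixed stream. Hence
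$$\mathbb E\sum_{g\in J^*}Y_g\ \ge\ \sum_g\big(\tfrac23\mathbb EY_g^+-\tfrac13\mathbb EY_g^-\big)-2\mathbb E\mathcal E\ =\ \tfrac16\sum_g\mathbb E|Y_g|-2\mathbb E\mathcal E\ =\ \Omega(k'\sqrt N),\tag{9}$$
once we fix $\Lambda$ to be a large enough constant.

*A small memory cannot find such copies.* Let $\xi$ be as in Lemma 3.1, and let $\xi^g$ be its restriction to copy $g$. The hyperplanes are independent of $(X,\Omega,\Gamma)$, and hence of $\xi$.

Fix the hyperplanes. The variable $Z_g=\mathbf 1[g\in J^*]/\|\theta^g\|$ is then a function of $\Pi$, $\Omega$, $\Gamma$ and the signs of the deleted sites. If $x$ is in the slab of copy $g$, all deleted sites lie outside $\Gamma\cup\{x\}$. So $Z_g$ is determined by the variables on which $\xi_x$ conditions, and $\mathbb E[Z_gX_x]=\mathbb E[Z_g\xi_x]$.

Multiply by $a_{u_g}(x)$, sum over the slab, and then average over the hyperplanes. Since $0\le Z_g\le1$, Lemma 3.2 gives
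$$\mathbb E\big[\mathbf 1[g\in J^*]\,Y_g\big]=\mathbb E\big[Z_g\langle a_{u_g},\xi^g\rangle\big]\le\mathbb E|\langle a_{u_g},\xi^g\rangle|=O\Big(\sqrt{\mathbb E\|\xi^g\|^2/G}\Big).$$
Now sum over $g$, and use Cauchy–Schwarz and Lemma 3.1:
$$\mathbb E\sum_{g\in J^*}Y_g=O\Big(\sqrt{k'M/(\delta G)}\Big).$$
Comparing with (9) yields
$$M=\Omega(k\,\delta\,G^d).$$

*The parameters.* For (i), take $\delta=1$, so that nothing is deleted. Then (8) allows $G=\Theta(\varepsilon^{-2/(d+3)})$. For (ii), take $\delta=1/G$. Then (8) allows $G=\Theta(\varepsilon^{-2/(d+1)})$, and $M=\Omega(kG^{d-1})$.

In both cases there are $O(kG^d)=O(k/\varepsilon^2)$ points, and their coordinates are $O(kG)=O(k/\varepsilon)$. ■

**Corollary 3.5** *Let $k=2$, let $\varepsilon$ be small, and let $n\ge c/\varepsilon^4$ and $\Delta\ge c/\varepsilon^2$ for a large constant $c$. Allow repeated points. Then both bounds of Theorem 3.4 hold for algorithms that only output a $(1\pm\varepsilon)$-approximation of $\nu_{\rm opt}$ with probability $2/3$.*

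*Proof:* There is one copy. The sum for $J=\emptyset$ is zero, so the proof needs only a $(1\pm O(\varepsilon))$-approximation of $\nu_{C_u}(P)$.

Scale the instance, and $H$ with it, by $\lceil1/\varepsilon\rceil$. Translate it so that all possible centers lie within the range of the grid. Round the two centers of $C_u$ to grid points, which changes the cost by a factor $1\pm O(\varepsilon)$. At the end of the stream, insert $\lceil RG^d/\varepsilon^2\rceil$ copies of each rounded center.

The rounded pair costs $O(RG^dH^z)$. An optimal pair must therefore have a center within $O(\varepsilon H)$ of each rounded center. All points of $P$ are at distance $\Omega(H)$ from these centers. So the new optimal cost is $(1\pm O(\varepsilon))\,\nu_{C_u}(P)$. ■

## 4 Conclusions

In fixed dimension, cancellation of errors beats sampling even when the sketch is a linear map chosen before the data is seen. Up to dimension three, and up to polylogarithmic factors, such a map is as good as any one-pass summary. From dimension four on, this fails already for 2-means.

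Several questions remain.

1. What is the exact dependence on $\log n$ and $\log\Delta$? We made no attempt to optimize it.
2. How much space is needed, under deletions and for large $k$, to estimate only the optimal cost? Our factor $k$ in the lower bound uses many queries to one sketch.
3. Does a second pass over the stream remove the polynomial cost of deletions?

## References

[ABL+20] A. Andoni, C. Burns, Y. Li, S. Mahabadi, and D. P. Woodruff. Streaming complexity of SVMs. In *APPROX/RANDOM*, 2020.

[AKB04] A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inform. Theory*, 50(11), 2004.

[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 58(1), 1999.

[AS24] P. Afshani and C. Schwiegelshohn. Optimal coresets for low-dimensional geometric median. In *ICML*, 2024.

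[BFL+17] V. Braverman, G. Frahling, H. Lang, C. Sohler, and L. F. Yang. Clustering high dimensional dynamic data streams. In *ICML*, 2017.

[CCF04] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 312(1), 2004.

[CLSS22] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn. Towards optimal lower bounds for k-median and k-means coresets. In *STOC*, 2022.

[CM05] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 55(1), 2005.

[CMRT26] D. Chakraborty, S. Mukherjee, G. V. Revankar, and H.-S. Tran. Beyond worst-case coreset bounds for k-clustering via determinantal sampling. arXiv:2609.06394, 2026.

[CWWZ25] V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

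[CWZ23] V. Cohen-Addad, D. P. Woodruff, and S. Zhou. Streaming Euclidean k-median and k-means with o(log n) space. In *FOCS*, 2023.

[DK20] J. Dark and C. Konrad. Optimal lower bounds for matching and vertex cover in dynamic graph streams. In *CCC*, 2020.

[FL11] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

[FS05] G. Frahling and C. Sohler. Coresets in dynamic geometric data streams. In *STOC*, 2005.

[GGR04] S. Ganguly, M. Garofalakis, and R. Rastogi. Processing data-stream join aggregates using skimmed sketches. In *EDBT*, 2004.

[Hei01] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

[HHHW23] L. Huang, R. Huang, Z. Huang, and X. Wu. On coresets for clustering in small dimensional Euclidean spaces. In *ICML*, 2023.

[HHLX26] J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

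[HK07] S. Har-Peled and A. Kushal. Smaller coresets for k-median and k-means clustering. *Discrete Comput. Geom.*, 37(1), 2007.

[HM04] S. Har-Peled and S. Mazumdar. Coresets for k-means and k-median clustering and their applications. In *STOC*, 2004.

[HSYZ18] W. Hu, Z. Song, L. F. Yang, and P. Zhong. Nearly optimal dynamic k-means clustering for high-dimensional data. arXiv:1802.00459, 2018.

[Ind04] P. Indyk. Algorithms for dynamic geometric problems over data streams. In *STOC*, 2004.

[JW18] R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. In *FOCS*, 2018.

[LLW23] Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. In *SODA*, 2023.

[Mat96] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 177, 1996.

[ZTHH24] X. Zhu, Y. Tian, L. Huang, and Z. Huang. Space complexity of Euclidean clustering. arXiv:2403.02971, 2024.

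## A Sketch for 2-means without Deletions

We use the following result of Li, Lin and Woodruff [LLW23]. Consider an insertion-only stream of vectors $x_i\in\mathbb Z^{d+1}$ with entries of $O(L)$ bits. There is a one-pass algorithm with $\widetilde O(\eta^{-2d/(d+3)})$ bits that, for any fixed query $y$, returns $(1\pm\eta)\sum_i|\langle x_i,y\rangle|$ with probability at least $2/3$.

**Theorem A.1** *For fixed $d$ and $z=2$, there is a $(2,\varepsilon)$-sketch for insertion-only streams that uses $\widetilde O(1/\varepsilon^{2d/(d+3)})$ bits.*

*Proof:* We use $K$, $T^*$ and Lemma 2.7 with $k=2$. For every $T\in\{0,1,2,4,\dots\}$ up to $2n\Delta^2$, run the following procedure.

An arriving point descends from the root. It joins the first cell that is a unit cell, or that holds fewer than $\lfloor T/\ell^2\rfloor$ points. A cell that holds points stores their number, their sum, and the sum of their squared norms. It also feeds their vectors $(p,1)$ to $O(L)$ independent copies of the algorithm above, with $\eta=\varepsilon/L$, and answers queries by the median. The run is abandoned if more than $2^dK$ cells of one level hold points.

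A cell that passes a point down has $w(Q)\ell^2>T$. If $T\ge T^*$, such a cell is heavy, so the run survives. The smallest surviving $T$ is therefore at most $2T^*\le\nu_{\rm opt}$, and we use that run.

If $T=0$, then $P$ is stored exactly. Otherwise $\nu_{\rm opt}\ge1$, and Lemma 2.4 lets us assume $C=\{c_1,c_2\}\in\mathcal C$. With high probability, the medians are accurate for all cells and all such queries.

If a cell is a unit cell, or is served entirely by one center, its stored sums give its cost exactly. For any other cell, put $q_i(p)=\|p-c_i\|^2$ and write
$$\mathbf d(p,C)^2=\tfrac12\big(q_1(p)+q_2(p)\big)-\tfrac12\big|q_1(p)-q_2(p)\big|.$$
The first term is summed exactly. Since $q_1-q_2$ is affine, the second is summed with relative error $\eta$.

The bisector meets the cell, so $\|c_1-c_2\|\le2\mathbf d(p,C)+2\sqrt d\,\ell$ for every $p$ in it. Hence
$$|q_1(p)-q_2(p)|\le2\sqrt d\,\ell\,\|c_1-c_2\|=O\big(\mathbf d(p,C)^2+\ell^2\big).$$
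There are $O(L)$ such cells holding points, and each holds at most $T/\ell^2$ of them. The total error is $O(\eta(\nu_C(P)+LT))=O(\varepsilon\nu_C(P))$. ■

For $d\ge4$ we have $2d/(d+3)<2(d-1)/(d+1)$. Taking $n$ and $\Delta$ to be large enough polynomials in $1/\varepsilon$, Theorems 3.4 and A.1 give the polynomial separation between the two streaming models.
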